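# Optimal Multiplier Updates at a Fixed Penalty for Problems with State Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many augmented Lagrangian subproblems a multipliers method must solve when the penalty parameter is fixed and a multiplier is known to lie in a given compact convex set. The subproblems are solved exactly, and the cost of updating the multipliers is not counted. We introduce an update based on the centroid of a Gaussian neighborhood of the set, together with an accelerated version.

Consider convex control problems with state bounds whose state equation has $H^s$ regularity in dimension $d<2s$, and whose adjoint right-hand side has a known $\ell_1$ bound. Then $\mathcal O(N)$ subproblems give a dual gap $\mathcal O(N^{-2-2s/d})$ and a constraint residual $\mathcal O(N^{-2-s/d})$, uniformly in the mesh. Standard acceleration gives $\mathcal O(N^{-2})$ for both. Without convexity, if the multiplier yields a saddle point of the augmented Lagrangian, the residual is $\mathcal O(N^{-1/2-s/d})$. On sufficiently fine meshes, no deterministic or randomized update improves these orders over the problems with a multiplier in the same set.

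**Keywords.** Multipliers method, augmented Lagrangian, state constraints, oracle complexity, Wills functional, metric entropy.

**AMS subject classifications.** 49M37, 90C30, 90C60, 52A39

## 1 Introduction

We are concerned with problems of the form

$$\text{minimize}\quad f(x)\qquad\text{subject to}\quad c(x)=0,\quad x\in B, \tag{1}$$

where $c$ takes values in $\mathbb R^n$. In the main application, $x=(y,u)$ consists of states and controls, $c(y,u)=0$ is a discretized state equation, and $B$ includes the bounds $y\ge0$. An outer iteration of a multipliers method [3, 9, 16, 27] solves

$$\underset{x\in B}{\text{minimize}}\quad L(x,\lambda;\mu)=f(x)+\lambda^\top c(x)+\frac1{2\mu}\|c(x)\|^2 \tag{2}$$

and then chooses a new $\lambda$. Small values of $\mu$ make (2) ill conditioned, so we keep $\mu$ fixed.

Vicente [30] built a multipliers method on the adjoint equation

$$c_y^\top\lambda=z_y-\nabla_yf, \tag{3}$$

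where $z_y\ge0$ is the multiplier of the state bounds. He proved local convergence at nondegenerate solutions and listed the number of outer iterations among the topics for future research. We ask how much equation (3) can reduce that number, uniformly in the mesh.

The right-hand side of (3) typically has a mesh-independent $\ell_1$ bound. For instance, if a convex problem with optimal value $f^*$ has a feasible point $\hat x$ with $\min_i\hat y_i=\tau>0$, then $\|z_y\|_1\le(f(\hat x)-f^*)/\tau$. The multiplier then lies in a known set

$$K=\{\lambda:\ \|A^\top\lambda\|_1\le\rho\}. \tag{4}$$

Here $A=c_y$ for a linear state equation. For a semilinear equation one can take the principal part and move the remaining term to the right-hand side.

On convex problems, the classical update is a proximal point method [29] and gives a dual gap $\mathcal O(N^{-1})$ after $N$ iterations [11]. Güler's acceleration [12] gives $\mathcal O(N^{-2})$. Followed by the method of Kim and Fessler [18], it also gives $\|c\|=\mathcal O(N^{-2})$. These methods commute with orthogonal transformations of $c$. Hence, when started at zero, they have the same worst case on $K$ as on the smallest centered ball containing $K$. For high-dimensional balls the order $N^{-2}$ is optimal.

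The set (4) is much smaller than that ball, and we show how to exploit the difference. Suppose that $\|Ay\|$ is a discrete $H^s$ norm on a $d$-dimensional grid, with $s>d/2$. We obtain the following worst-case orders over the problems that have a multiplier in $K$.

| Hypothesis | Quantity | Optimal order |
|---|---|---|
| augmented saddle point | residual | $\mu\rho\,N^{-1/2-s/d}$ |
| convexity | dual gap | $\mu\rho^2N^{-2-2s/d}$ |
| convexity | residual | $\mu\rho\,N^{-2-s/d}$ |

The upper bounds hold for all $N$. The lower bounds hold while $N$ is at most a fixed fraction of the number of nodes. For $s=d=2$, the case of second-order elliptic equations in the plane, the dual gap improves from $N^{-2}$ to $N^{-4}$.

The method applies to every compact convex set $K$. On convex problems its dual gap is $\mathcal O(\mu w(K)^2N^{-3})$, where $w(K)$ is the Gaussian width. For symmetric $K$, it matches up to a squared logarithm any polynomial rate faster than $N^{-3}$ that another update can guarantee (Corollary 6.1).

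The closest complexity results concern matrix games. Karmarkar, O'Carroll, and Sidford [17] solve games over a simplex with $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products, which is optimal up to logarithms [19, 31]. Their method learns a low-rank model of the matrix, whereas the dual function of (1) is an arbitrary concave function. Guzmán [13] asked whether the gain from a small feasible set can be realized in smooth convex minimization over $\ell_p$ balls. Corollary 5.1 gives such a gain for Euclidean smoothness and arbitrary convex sets of small Gaussian width. We make no priority claim for the special case of $\ell_p$ balls.

Our update descends from the center of gravity method (see [25]). Intrinsic volumes were used as potentials in [26], and centroids of inflated sets in [10]. Localization has been combined with acceleration in [8, 20]. The relation between our potential and metric entropy is studied in [24]. The lower bound adapts the constructions of [7, 14, 25], with random offsets that keep the dimension proportional to $N$.

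The potential is introduced in Section 2 and analyzed in Section 3. Section 4 gives the basic method and Section 5 its acceleration. Lower bounds are proved in Section 6, state bounds are treated in Section 7, and Section 8 concludes. The published results that we use are stated in the Appendix as (A1)–(A8).

## 2 The potential function

Let $f^*$ be the optimal value of (1), assumed finite. The dual function and the perturbation function are

$$\psi(\lambda)=\min_{x\in B}L(x,\lambda;\mu)\le f^*,\qquad p(v)=\inf\{f(x):x\in B,\ c(x)=v\}.$$

We call $f^*-\psi(\lambda)$ the dual gap. For smooth problems, a solution $x$ of (2), together with the multiplier $\lambda+c(x)/\mu$, satisfies all the first-order conditions of (1) except $c(x)=0$. Thus $\|c(x)\|$ is the whole first-order residual.

**Assumption 2.1** *Problem (2) has a solution for every $\lambda$. A known compact convex set $K$, not a single point, contains a vector $\lambda^*$ such that $L(x,\lambda^*;2\mu)\ge f^*$ for all $x\in B$.*

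**Assumption 2.2** *The function $p(v)+\|v\|^2/(4\mu)$ is convex.*

The inequality in Assumption 2.1 is the augmented saddle point condition of [28]. We call (1) convex if $f$ and $B$ are convex and $c$ is affine. A convex problem with solvable subproblems and a Lagrange multiplier in $K$ satisfies both assumptions for every $\mu>0$. Neither assumption requires nondegeneracy or strict complementarity.

For a nonempty compact convex set $Q\subset\mathbb R^n$ and $r>0$, define

$$W_r(Q)=(2\pi r^2)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\frac{\operatorname{dist}(\xi,Q)^2}{2r^2}\Big)\,d\xi .$$

This is a rescaling of the Wills functional [15]. It equals one on singletons, increases with $Q$, decreases with $r$, and is multiplicative on orthogonal products. The normalized integrand is a log-concave probability density, and we denote its mean by $g_r(Q)$. Our convergence rates are expressed through

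$$r_N(K)=\min\{r>0:\ \log W_r(K)\le N\}.$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_Q$ is the projection onto $Q$, and $h_Q(v)=\max_{\lambda\in Q}\lambda^\top v$. We use three measures of size.

- The Gaussian width is $w(Q)=\mathbb E\,h_Q(G)$, where $G$ is a standard Gaussian vector.
- The entropy $\mathcal H(Q,t)$ is the logarithm of the least number of balls of radius $t$ that cover $Q$.
- The Bernstein width $b_m(Q)$ is the largest $b\ge0$ such that $h_Q(v)\ge b\|v\|$ on some $m$-dimensional subspace. Equivalently, the projection of $Q$ onto that subspace contains the centered ball of radius $b$. We set $b_m(Q)=0$ if there is no such subspace.

The letter $C$ denotes positive constants that may change from line to line. They depend at most on $\beta$ and, in Section 7, on $d$, $s$, and $M$.

## 3 Properties of the potential function

A cut of depth $3r$ reduces the potential by a fixed factor, whatever the dimension.

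**Theorem 3.1** *Let $Q$ be a nonempty compact convex set and let $g=g_r(Q)$. Then $g\in Q$. If $\|e\|=1$ and $Q'$ is a nonempty compact convex subset of $\{\lambda\in Q:\ e^\top(\lambda-g)\ge3r\}$, then*

$$W_r(Q')\le\tfrac23\,W_r(Q).$$

**Proof:** Write $V_Q(\xi)=\operatorname{dist}(\xi,Q)^2/(2r^2)$, so that $\nabla V_Q(\xi)=(\xi-P_Q\xi)/r^2$. Since $\int\nabla V_Q\,e^{-V_Q}=0$, the point $g$ is also the mean of $P_Q\xi$. Hence $g\in Q$.

Let $S=\{\xi:e^\top(\xi-g)\ge0\}$. We have $V_{Q'}\ge V_Q$. By (A1), the contribution of $S$ to $W_r(Q')$ is therefore at most $(1-\exp(-1))W_r(Q)$.

If $\xi\notin S$, then $e^\top(\xi-P_{Q'}\xi)\le-3r$, and so

$$V_{Q'}(\xi+3re)\le\frac{\|\xi+3re-P_{Q'}\xi\|^2}{2r^2}\le V_{Q'}(\xi)-9+\frac92 .$$

By translation invariance of the integral, the complement of $S$ contributes at most $\exp(-9/2)W_r(Q')$. Thus

$$W_r(Q')\le\frac{1-\exp(-1)}{1-\exp(-9/2)}\,W_r(Q)\le\tfrac23W_r(Q).\qquad\square$$

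Next we estimate $r_N(K)$. Part (ii) follows the covering argument of [24], and part (iii) uses the splitting technique of Milman and Pisier [23].

**Theorem 3.2** *Let $K$ be compact, convex, and not a single point. Let $\beta>1/2$ and $N\ge1$.*

*(i) We have $r_N(K)\le w(K)/N$ and $\operatorname{diam}K\le5r_1(K)$.*

*(ii) If $\mathcal H(K,t)\le(R/t)^{1/\beta}$ for all $t>0$, then $r_N(K)\le CRN^{-1/2-\beta}$.*

*(iii) If $K=-K$ has nonempty interior and $b_m(K)\le Rm^{-\beta}$ for all $m$, then $r_N(K)\le CRN^{-1/2-\beta}\log(N+1)$.*

**Proof:** Let $Q$ have dimension at most $m$. From (A2) and the inequality $\sum_{i\le m}t^i/i!\le\max\{1,t/m\}^m\exp(m)$, we get

$$\log W_r(Q)\le\min\Big\{\frac{w(Q)}r,\ \ m+m\log^+\frac{w(Q)}{rm}\Big\}. \tag{5}$$

(i) The first claim follows from (5). A segment of length $\ell$ has potential $1+\ell/(\sqrt{2\pi}\,r)$, which gives the second.

(ii) Let $t=R(N/2)^{-\beta}$. Then $K$ is the union of at most $\exp(N/2)$ sets $Q_i$, each the intersection of $K$ with a ball of radius $t$. By (A3),

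$$w(Q_i)\le C\int_0^t(R/\tau)^{1/(2\beta)}\,d\tau\le Ct\sqrt N .$$

The integrand of $W_r(K)$ is the maximum of the integrands of the $W_r(Q_i)$. Hence $\log W_r(K)\le N/2+Ct\sqrt N/r$, which is at most $N$ for $r=2Ct/\sqrt N$.

(iii) Let $F$ be a subspace of dimension $m\ge8$. We first split $F$ orthogonally into $F'\oplus E$, with $\dim F'=\lceil m/2\rceil$ and

$$w(P_EK)\le CRm^{1/2-\beta}\log(m+1). \tag{6}$$

Apply (A4) within $F$ to $Q=P_FK$, and scale $T$ so that $w((TQ)^\circ)=\sqrt m$. Then $\mathbb E\,h_K(TG)\le C\sqrt m\log(m+1)$, with $G$ standard Gaussian in $F$. The second part of (A4), applied to $(TQ)^\circ$, gives a subspace $H\subset F$ of codimension at most $m/4$ on which $\|v\|\le Ch_K(Tv)$.

Let $F'$ be spanned by eigenvectors for the $\lceil m/2\rceil$ smallest eigenvalues of $T$, and let $t$ be the largest of these eigenvalues. The subspace $T(F'\cap H)$ has dimension at least $m/4$, and on it $\|v\|\le Ct\,h_K(v)$. Hence $1/t\le CRm^{-\beta}$. Since $T^2\succeq t^2P_E$ and $h_K$ is convex, $w(P_EK)\le t^{-1}\mathbb E\,h_K(TG)$. This proves (6).

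Start with $F=\mathbb R^n$ and repeat the splitting on $F'$ until its dimension is less than 8. The remaining subspace also satisfies (6), because $b_1(K)\le R$. We obtain an orthogonal decomposition $\mathbb R^n=\bigoplus_jE_j$ and a geometrically decreasing sequence $m_j\ge\dim E_j$ such that (6) holds for each pair $(E_j,m_j)$. Since $K\subset\bigoplus_jP_{E_j}K$,

$$\log W_r(K)\le\sum_j\log W_r(P_{E_j}K).$$

Take $r=RN^{-1/2-\beta}\log(N+1)$. By the first bound in (5), the terms with $m_j>N$ add up to at most $CN$. By the second, each remaining term is at most $Cm_j(1+\log(N/m_j))$, and these also add up to at most $CN$.

Thus $r_{CN}(K)\le r$ for an integer constant $C$. Since $r_N(K)$ is nonincreasing and $r_1(K)\le\sum_jw(P_{E_j}K)\le CR$, the claim follows. $\square$

## 4 The multipliers method

Each subproblem with a large residual excludes a deep half-space of multipliers. The method takes as its next multiplier the centroid associated with the set that remains.

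**Algorithm 4.1 (Centroid multipliers method)**

1. Choose $r>0$ and set $K_0=K$.
2. For $k=0,1,2,\ldots$ do

   2.1 Set $\lambda_k=g_r(K_k)$. Compute a solution $x_k$ of (2) with $\lambda=\lambda_k$, and let $c_k=c(x_k)$.

   2.2 If $\|c_k\|<12\mu r$, stop.

   2.3 Set $K_{k+1}=\{\lambda\in K_k:\ c_k^\top(\lambda-\lambda_k)\ge\|c_k\|^2/(4\mu)\}$.

All the $\lambda_k$ lie in $K$, so any sign conditions built into $K$ are preserved.

**Theorem 4.1** *Let Assumption 2.1 hold and let $r\ge r_N(K)$. Algorithm 4.1 stops after at most $3N$ subproblems, at a point satisfying*

$$\|c(x_k)\|<12\mu r,\qquad f(x_k)\le f^*+12\mu r\max_{\lambda\in K}\|\lambda\| .$$

**Proof:** We have $L(x_k,\lambda_k;\mu)\le f^*\le L(x_k,\lambda^*;2\mu)$, and therefore

$$c_k^\top(\lambda^*-\lambda_k)\ge\frac{\|c_k\|^2}{4\mu}.$$

So $\lambda^*$ belongs to every $K_k$. If the method does not stop at iteration $k$, then $\|c_k\|^2/(4\mu)\ge3r\|c_k\|$, and Theorem 3.1 applies. After $k$ such iterations,

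$$1\le W_r(K_k)\le(2/3)^k\exp(N).$$

Thus $k<2.5N$, which implies $k+1\le3N$. The bound on $f(x_k)$ follows from $L(x_k,\lambda_k;\mu)\le f^*$ and $\lambda_k\in K$. $\square$

## 5 Dual acceleration of the multipliers method

Now let Assumption 2.2 hold as well. Fix $\lambda$, and let $c$ be the residual of a solution of (2). Then $c$ minimizes $p(v)+\lambda^\top v+\|v\|^2/(2\mu)$. By strong convexity, this function is at least $\psi(\lambda)+\|v-c\|^2/(4\mu)$. Adding $(\lambda'-\lambda)^\top v$ and minimizing over $v$ gives the first inequality in

$$-\mu\|\lambda'-\lambda\|^2\le\psi(\lambda')-\psi(\lambda)-c^\top(\lambda'-\lambda)\le0 .$$

The second follows by taking $v=c$. Hence the concave function $\psi$ has a $2\mu$-Lipschitz gradient, and $\nabla\psi(\lambda)=c$. Also $\psi(\lambda^*)=f^*$. Define

$$\lambda^+=\lambda+\frac c{2\mu},\qquad D^+=\psi(\lambda)+\frac{\|c\|^2}{4\mu}.$$

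These quantities satisfy

$$D^+\le\psi(\lambda^+),\qquad\psi(\lambda')\le D^++c^\top(\lambda'-\lambda)-\frac{\|c\|^2}{4\mu}\quad\text{for all }\lambda'. \tag{7}$$

The accelerated method keeps a multiplier $\bar\lambda$ and a value $D\le\psi(\bar\lambda)$. It solves the subproblem at a point between $\bar\lambda$ and the centroid. Each solve then produces either an increase of $D$ or a deep cut.

**Algorithm 5.1 (Accelerated centroid multipliers method)**

1. Choose $R,\gamma>0$ and a power of two $N$. Solve (2) at some $\lambda\in K$, and set $(\bar\lambda,D)=(\lambda^+,D^+)$.
2. For $j=1,2,4,\ldots,N$, set $r=Rj^{-\gamma}$, $\delta_j=18\mu r^2/j$, and $Q=K$, and repeat:

   2.1 Set $g=g_r(Q)$ and solve (2) at $\lambda=\bar\lambda+(g-\bar\lambda)/j$.

   2.2 If $D^+\ge D+\delta_j/(2j)$, set $(\bar\lambda,D)=(\lambda^+,D^+)$.

   2.3 Otherwise, replace $Q$ by $\{\lambda'\in Q:\ c^\top(\lambda'-g)\ge3r\|c\|\}$, and end stage $j$ if $c=0$ or $Q=\emptyset$.

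**Theorem 5.1** *Let Assumptions 2.1–2.2 hold, and suppose that $r_j(K)\le Rj^{-\gamma}$ for $1\le j\le N$. Algorithm 5.1 solves at most $2(4^{\gamma+1}+3)N$ subproblems and ends with*

$$f^*-\psi(\bar\lambda)\le18\,\mu R^2N^{-2\gamma-1}. \tag{8}$$

*Another $N+1$ subproblems produce a solution $x$ of (2) with*

$$\|c(x)\|\le12\,\mu RN^{-\gamma-3/2}. \tag{9}$$

*One may always take $\gamma=1$ and $R=w(K)$.*

**Proof:** We show by induction that stage $j$ begins with $f^*-D\le2^{2\gamma+1}\delta_j$ and ends with $f^*-D\le\delta_j$. Note that $\delta_j=2^{2\gamma+1}\delta_{2j}$. After Step 1, inequality (7) and Theorem 3.2(i) give

$$f^*-D\le c^\top(\lambda^*-\lambda)-\frac{\|c\|^2}{4\mu}\le\mu\|\lambda^*-\lambda\|^2\le25\mu R^2\le2\delta_1 .$$

Consider stage $j$. Since $D\le f^*$, the update in Step 2.2 occurs at most $4^{\gamma+1}j$ times. Each execution of Step 2.3 that does not end the stage multiplies $W_r(Q)$ by at most $2/3$. As in Theorem 4.1, Step 2.3 is executed at most $3j$ times. Thus the stage ends.

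Suppose that it ends with $f^*-D>\delta_j$. Since $D$ never decreases, this inequality held throughout the stage. Put $\theta=1/j$. Apply (7) at $\lambda'=\bar\lambda$ with weight $1-\theta$ and at $\lambda'=\lambda^*$ with weight $\theta$:

$$(1-\theta)D+\theta f^*\le D^++\theta\,c^\top(\lambda^*-g)-\frac{\|c\|^2}{4\mu}.$$

Whenever Step 2.3 is executed, $D^+-D<\theta\delta_j/2$. Therefore

$$\theta\,c^\top(\lambda^*-g)>\frac{\|c\|^2}{4\mu}+\frac{\theta\delta_j}2\ge\sqrt{\frac{\theta\delta_j}{2\mu}}\,\|c\|=3\theta r\|c\| .$$

So $c\ne0$, and $\lambda^*$ survives every cut. Then the stage cannot have ended, a contradiction. This completes the induction and proves (8). Summing over the stages gives the number of subproblems.

Finally, apply (A7) to $-\psi$, starting at $\bar\lambda$. Each gradient costs one subproblem, and the last gradient satisfies $\|c\|^2\le8\mu(f^*-\psi(\bar\lambda))/N^2$. This is (9). $\square$

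The proof of (8) uses only (7) and the fact that $\lambda^*\in K$ maximizes $\psi$. It therefore applies to composite convex minimization.

**Corollary 5.1** *Let $F=F_1+F_2$, where $F_1$ is convex with an $\ell$-Lipschitz gradient on $\mathbb R^n$ and $F_2$ is closed, proper, and convex. Suppose that a known compact convex set $K$ contains a minimizer of $F$. Then $\mathcal O(N)$ proximal gradient steps and values of $F$ suffice to find $\bar\lambda$ with*

$$F(\bar\lambda)-\min F\le9\,\ell\,w(K)^2/N^3 .$$

**Proof:** We may assume that $K$ is not a single point and that $N$ is a power of two. Let $\lambda^+$ be the proximal gradient step from $\lambda$ with step size $1/\ell$. Set $\psi=-F$, $\mu=\ell/2$, $c=\ell(\lambda^+-\lambda)$, and $D^+=\psi(\lambda^+)$. Then (7) is the inequality of [2, Lemma 2.3]. $\square$

## 6 Lower bounds

By a *multipliers method* we now mean any measurable, possibly randomized, rule that chooses $\lambda_k\in\mathbb R^n$ and $\mu_k\ge\mu$ from the values $f(x_i)$ and $c(x_i)$, $i<k$. Here $x_i$ minimizes $L(\cdot,\lambda_i;\mu_i)$ over $B$. The rule may know $K$ and $c_y$. An output multiplier counts as one more iterate. On the linear programs below, the method of [30] is such a rule.

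**Theorem 6.1** *Let $K$ be compact and convex, let $m=40N$, and suppose that $b=b_m(K)>0$. For every multipliers method and each of the following statements, there is a problem on which the statement holds simultaneously for $k=1,\ldots,N$, with probability at least $1/2$.*

*(i) On a problem satisfying Assumption 2.1, $\|c(x_k)\|\ge2\mu b/\sqrt m$.*

*(ii) On a linear program satisfying Assumptions 2.1–2.2, $f^*-\psi(\lambda_k)\ge\mu b^2/(32m^2)$.*

*(iii) On a linear program satisfying Assumptions 2.1–2.2, $\|c(x_k)\|\ge\mu b/(4m^2)$.*

*If $A$ is nonsingular and $A^\top\lambda\ge0$ for all $\lambda\in K$, the program in (ii) can be chosen with $c_y=A$ and the state bounds $y\ge0$.*

**Proof:** Let $e_1,\ldots,e_m$ be an orthonormal basis of a subspace that realizes $b_m(K)$. Set $\epsilon=b/(2\sqrt m)$ and $\delta=\epsilon/(2m)$.

A *cell* is a triple $(i,\sigma,l)$ with $\sigma=\pm1$ and $1\le i,l\le m$. Its value at $\lambda$ is

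$$\epsilon/2+l\delta-\sigma e_i^\top\lambda .$$

Independently for each index $i$, mark no cell with probability $1/2$, and otherwise mark one of its $2m$ cells uniformly at random. Let $I$ be the set of indices with a mark. Write the values of the marked cells as $a_i(\lambda)=o_i-\sigma_ie_i^\top\lambda$, where $o_i\le\epsilon$. By the definition of $b$, some $\lambda^*\in K$ has $e_i^\top\lambda^*=2\epsilon\sigma_i$ for all $i\in I$. Hence

$$a_i(\lambda^*)\le-\epsilon,\qquad i\in I. \tag{10}$$

*The problem for (i).* Let $\eta=4\mu\epsilon$. The set $B$ consists of one point with $f=0$ and $c=0$ and, for each $i\in I$, one point with

$$c=\eta\sigma_ie_i,\qquad f=-\eta o_i-\eta^2/(2\mu).$$

Then $f^*=0$, and (10) gives Assumption 2.1. At the $i$th point, $L(\cdot,\lambda_k;\mu_k)$ equals $-\eta a_i(\lambda_k)$ plus a nonpositive constant independent of $i$. Ties are broken by the least index. For this problem put $\xi_k=\lambda_k$.

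*The problem for (ii) and (iii).* Let $\eta=\mu\delta$, and consider

$$\begin{aligned}\text{minimize}\quad&-\eta\sum_{i\in I}o_iu_i\\ \text{subject to}\quad&Ay+\eta\sum_{i\in I}\sigma_iu_ie_i=0,\end{aligned}$$

with $B=\{(y,u):y\in Y,\ u\ge0,\ \sum_iu_i\le1\}$. Take $Y=\{0\}$, except for the last assertion of the theorem, where $Y=\mathbb R^n_+$.

The ordinary dual function is finite exactly on the cone $\Lambda=\{\lambda:\lambda^\top Ay\ge0\text{ for all }y\in Y\}$, which contains $K$. There it equals $-\varphi$, where

$$\varphi=\eta\max\{0,\ \max_{i\in I}a_i\}.$$

By (10), $f^*=0$ and $\lambda^*$ is a Lagrange multiplier. The subproblems are solvable, so both assumptions hold. By (A8), the values returned at iteration $k$ are determined by the solution and the optimal value of

$$\min_{\lambda\in\Lambda}\ \varphi(\lambda)+\frac{\mu_k}2\|\lambda-\lambda_k\|^2. \tag{11}$$

Put $\xi_k=P_\Lambda\lambda_k$. The solution of (11) equals $P_\Lambda(\lambda_k-v/\mu_k)$ for a subgradient $v$ of $\varphi$. Since $\|v\|\le\eta$, it lies within distance $\delta$ of $\xi_k$.

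*Revealing the marks.* At iteration $k$, inspect cells one at a time, in decreasing order of their values at $\xi_k$. Skip cells already inspected and indices whose mark has been found. If the first new mark has value $t$, continue through all values at least $t-2\delta$ and then stop. If there is no new mark, continue until no cells remain.

Every marked cell that is still unknown lies strictly below a known one on the closed ball of radius $\delta$ about $\xi_k$. Thus the known marks determine the answer in (i). They also determine it in (ii) and (iii). Indeed, the solution of (11) formed with the known marks lies in that ball, so it is a local, and hence global, solution of (11) itself.

Condition on the random choices of the method and on all past inspections. If $q<2m$ cells of an index have been inspected without success, its next cell is marked with probability

$$\frac1{4m-q}\in\Big[\frac1{4m},\frac1{2m}\Big].$$

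Let $Z$ be the number of marks found and $J$ the number of inspections in $N$ iterations. After the first new mark of an iteration, at most three more cells are inspected for each pair $(i,\sigma)$, so at most $6m$ in all. It follows that

$$\mathbb EZ\le4N,\qquad\mathbb EJ\le4m\,\mathbb EZ\le16mN .$$

Suppose that, for some $k$, we have $a_i(\xi_k)\le\epsilon/2$ for all $i\in I$. Every index has at least $m$ cells whose value at $\xi_k$ exceeds $\epsilon/2$. By the end of iteration $k$, either its mark has been found or all these cells have been inspected. Hence $Z+J/m\ge m$. By Markov's inequality, this has probability at most $20N/m=1/2$.

Averaging over the marks, we find a fixed marking for which, with probability at least $1/2$,

$$\max_{i\in I}a_i(\xi_k)>\epsilon/2,\qquad k=1,\ldots,N. \tag{12}$$

*Conclusion.* Let (12) hold. In (i), the subproblem selects an infeasible point, whose residual has norm $4\mu\epsilon=2\mu b/\sqrt m$.

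In (ii) and (iii), we have $\varphi\ge\eta(\epsilon/2-\delta)\ge\eta\epsilon/4$ within distance $\delta$ of $\xi_k$. The dual gap at $\lambda_k$ is the optimal value of (11) with $\mu$ in place of $\mu_k$. It is therefore at least $\eta\epsilon/4=\mu b^2/(32m^2)$.

If $Y=\{0\}$, then $-c(x_k)$ is a subgradient of $\varphi$ at a point where $\varphi>0$. So $c(x_k)$ is a convex combination of the orthogonal vectors $\eta\sigma_ie_i$. Its norm is at least $\eta/\sqrt m=\mu b/(4m^2)$. $\square$

Combining this result with Theorem 3.2(iii) compares Algorithm 5.1 with every other update on a given symmetric set.

**Corollary 6.1** *Let $K=-K$ be a convex body contained in the centered ball of radius $R$, and let $\beta>1/2$. Suppose that, for every $N$, some multipliers method reaches a dual gap of at most $\mu R^2N^{-2-2\beta}$ within $N$ iterations, with probability greater than $1/2$, on every convex problem satisfying Assumption 2.1. Then Algorithm 5.1, with suitable parameters and $\mathcal O(N)$ subproblems, reaches a gap of at most*

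$$C\mu R^2N^{-2-2\beta}\log^2(N+1)$$

*on every problem satisfying Assumptions 2.1–2.2.*

**Proof:** Theorem 6.1(ii) gives $b_{40N}(K)\le CRN^{-\beta}$. Since $b_m(K)$ is nonincreasing and at most $R$, we get $b_m(K)\le CRm^{-\beta}$ for all $m$. By Theorem 3.2(iii), Theorem 5.1 applies with $\gamma=\beta+1/2$ and with $CR\log(N+1)$ in place of $R$. $\square$

## 7 Problems with state constraints

We return to the adjoint equation (3). The first result allows any norm on the states. It can therefore be used for gradient or integral constraints as well as for bounds.

**Theorem 7.1** *Let $A$ be nonsingular, let $|\cdot|$ be a norm on $\mathbb R^n$ with dual norm $|\cdot|_*$, and let $\beta>1/2$. Suppose that, for every $t>0$, the set $\{y:\|Ay\|\le1\}$ can be covered by at most $\exp((R_0/t)^{1/\beta})$ balls of radius $t$ in the norm $|\cdot|$. Then $K=\{\lambda:|A^\top\lambda|_*\le\rho\}$ satisfies*

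$$r_N(K)\le C\rho R_0N^{-1/2-\beta}\qquad\text{for all }N\ge1 .$$

**Proof:** The polar of $K$ is $\{v:\rho|A^{-1}v|\le1\}$. By hypothesis, the Euclidean unit ball is covered by at most $\exp((\rho R_0/t)^{1/\beta})$ translates of $tK^\circ$. Then (A5) gives $\mathcal H(K,t)\le(C\rho R_0/t)^{1/\beta}$, and Theorem 3.2(ii) applies. $\square$

For pointwise bounds we use the following discrete regularity condition. The equations are understood to be scaled so that $\|c\|$ is a discrete $L^2$ norm.

**Assumption 7.1** *The components of $y$ correspond to the $n$ interior nodes of a uniform grid on $\Omega=(0,1)^d$. There are an integer $s>d/2$ and a constant $M$ such that:*

*(a) every $y$ is the vector of nodal values of some $v\in H^s(\Omega)$ with $\|v\|_{H^s}\le M\|Ay\|$;*

*(b) the nodal values $y$ of every $v\in C_c^\infty(\Omega)$ satisfy $\|Ay\|\le M\|v\|_{H^s}$.*

**Theorem 7.2** *Let Assumption 7.1 hold and let $K$ be given by (4). There is a constant $C$, depending only on $d$, $s$, and $M$, such that the following can be attained with at most $CN$ subproblems, for every $N\ge1$:*

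*(i) under Assumption 2.1, a residual of at most $C\mu\rho N^{-1/2-s/d}$;*

*(ii) under Assumptions 2.1–2.2, a dual gap of at most $C\mu\rho^2N^{-2-2s/d}$;*

*(iii) under Assumptions 2.1–2.2, a residual of at most $C\mu\rho N^{-2-s/d}$.*

*If $n\ge CN$, the same quantities with $1/C$ in place of $C$ are lower bounds for $N$ iterations of every multipliers method, in the sense of Theorem 6.1. In (ii), the lower bound is attained on linear programs with $c_y=A$, $y\ge0$, and $\|z_y\|_1\le\rho$.*

**Proof:** By (a) and (A6), Theorem 7.1 applies to the maximum norm with $\beta=s/d$. The upper bounds follow from Theorems 4.1 and 5.1 with $\gamma=1/2+s/d$, after rounding $N$ up to a power of two.

For the lower bounds, let $m=40N$ and $K_+=\{\lambda\in K:A^\top\lambda\ge0\}$. By Theorem 6.1, it suffices to show that

$$b_m(K_+)\ge\rho\,m^{-s/d}/C. \tag{13}$$

Divide $\Omega$ into $q^d$ equal cubes, where $q=\lceil(2m)^{1/d}\rceil$. Since $n\ge CN$, each cube contains a node at distance at least $1/(4q)$ from its boundary. Choose such nodes $\omega_1,\ldots,\omega_{2m}$ in distinct cubes.

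Fix $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1=\chi(0)$, and put $\chi_i(\omega)=\chi(4q(\omega-\omega_i))$. For $a\in\mathbb R^m$, let $y$ be the vector of nodal values of

$$v=\sum_{i=1}^ma_i(\chi_{2i-1}-\chi_{2i}).$$

The supports are disjoint. Hence $\max_jy_j=\|a\|_\infty$ and, by (b),

$$\|Ay\|\le Cq^{s-d/2}\|a\|\le Cm^{s/d}\|a\|_\infty .$$

It follows that $h_{K_+}(Ay)=\rho\|a\|_\infty\ge\rho\,m^{-s/d}\|Ay\|/C$. The vectors $Ay$ form a subspace of dimension $m$, which proves (13). $\square$

## 8 Conclusions and future work

The adjoint equation confines the multiplier to a set of small metric entropy. We have determined how much this information reduces the number of outer iterations at a fixed penalty parameter. For state bounds with $H^s$ regularity, the optimal orders are those of Theorem 7.2, with no logarithmic factors. In particular, no multiplier update has a mesh-independent linear rate on this whole class.

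Our bounds count exact solutions of (2) and ignore the cost of computing centroids. Centroids of log-concave densities can be approximated by sampling [4, 21]. The contraction in Theorem 3.1 tolerates this, since it holds for any point such that every half-space through it has mass at most $0.65$. We have not shown that the resulting method is competitive in running time.

Three questions remain. The first is whether a cheap multilevel update attains the same orders. The second is how accurately the subproblems must be solved. The third is whether the logarithm in Corollary 6.1 can be removed and the comparison extended to $\beta\le1/2$.

## 9 Appendix

The constants in (A3)–(A5) are universal.

**(A1)** Under a log-concave probability density, a half-space whose boundary contains the mean has mass at most $1-\exp(-1)$. This is Grünbaum's inequality; see [21].

**(A2)** A compact convex set $Q$ of dimension at most $m$, with intrinsic volumes $\mathsf V_i(Q)$, satisfies [15, 22]

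$$W_r(Q)=\sum_{i=0}^m\frac{\mathsf V_i(Q)}{(\sqrt{2\pi}\,r)^i}\le\sum_{i=0}^m\frac{(w(Q)/r)^i}{i!}.$$

**(A3)** Dudley's inequality states that $w(Q)\le C\int_0^\infty\sqrt{\mathcal H(Q,t)}\,dt$; see [6].

**(A4)** Let $Q\subset\mathbb R^m$ be a symmetric convex body. There is a symmetric positive definite $T$ with $w(TQ)\,w((TQ)^\circ)\le Cm\log(m+1)$. For $1\le k<m$, there is a subspace $H$ of codimension at most $k$ such that $Q\cap H$ lies in the centered ball of radius $Cw(Q)/\sqrt k$. These are the $MM^*$ estimate and the low $M^*$ estimate; see [6].

**(A5)** Let $Q$ be a symmetric convex body. If $J$ translates of $(t/C)Q^\circ$ cover the Euclidean unit ball, then $\mathcal H(Q,t)\le C\log J$ [1].

**(A6)** For $s>d/2$, the unit ball of $H^s((0,1)^d)$ can be covered by at most $\exp(Ct^{-d/s})$ balls of radius $t$ in the maximum norm [5].

**(A7)** Let $F$ be convex with an $\ell$-Lipschitz gradient and a minimizer. Then $N$ steps of the method OGM-G of [18], each using one gradient, give

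$$\|\nabla F(\lambda_N)\|^2\le\frac{4\ell\,(F(\lambda_0)-\min F)}{(N+1)^2}.$$

**(A8)** For a feasible linear program with ordinary dual function $\psi_0\not\equiv-\infty$,

$$\min_{x\in B}L(x,\lambda;\mu)=\max_{\lambda'}\Big\{\psi_0(\lambda')-\frac\mu2\|\lambda'-\lambda\|^2\Big\}.$$

The solutions of the two problems satisfy $c(x)=\mu(\lambda'-\lambda)$ [29].
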